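# Optimal Sensitivity of Random Feature Mean Embeddings for Worst-Case Nonnegative Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-MERF releases the mean of $D$ random features over $m$ records, with Gaussian noise calibrated to sensitivity $2/m$. For a nonnegative kernel with unit diagonal, the exact mean embedding has sensitivity at most $\sqrt2/m$, which would halve the noise variance. We determine how much of this gap any random feature map can close. We take the worst case over such kernels on a domain of $n$ points, and compute sensitivity for the realized features. Among maps that meet DP-MERF's approximation bound, the optimal sensitivity is

$$\frac1m\sqrt{2+(2+o(1))\sqrt{1-n^{-2/D}}}\qquad\text{as } D\to\infty \text{ with } D=n^{o(1)}.$$

In particular, $2/m$ is asymptotically optimal when $1\ll D\ll\log n$. This remains true for translation-invariant kernels. Insisting on sensitivity $\sqrt2/m$ raises the worst-case approximation error from $O(D^{-1/2})$ to $\Theta(\min\{1,\sqrt{\log n/D}\})$, for $D$ up to a small power of $n$. In the same range, the optimal Johnson–Lindenstrauss lower bound holds even for random maps that preserve squared distances and the squared diameter only in expectation. Our hard kernels are specially constructed, and the lower bounds do not apply to the Gaussian kernel.

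## 1 Introduction

Differential privacy (DP) limits what a released statistic reveals about one record. The Gaussian mechanism enforces it with noise proportional to the statistic's sensitivity. The DP-MERF method of Harder, Adamczewski and Park [1] trains a data generator on a single such release, the mean of $D$ random Fourier features over $m$ records.

Two facts support the method. The features have norm one, so the sensitivity is at most $2/m$. They also approximate the squared maximum mean discrepancy (MMD) with expected error at most $8\sqrt{2\pi/D}$. Both hold for every normalized translation-invariant kernel, whatever the data domain.

The first bound looks wasteful, since it is attained only by antipodal feature vectors. The exact features of a nonnegative kernel never form an obtuse angle, so the exact embedding has sensitivity at most $\sqrt2/m$. Half of the noise variance therefore protects against pairs that the approximation creates. For the Gaussian kernel, known squared features avoid such pairs [2].

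We ask whether better features can avoid them for every nonnegative kernel. The answer depends on the domain size $n$ through

$$\tau=\sqrt{1-n^{-2/D}},\qquad \tfrac12\min\Big\{1,\frac{2\ln n}{D}\Big\}\le\tau^2\le\min\Big\{1,\frac{2\ln n}{D}\Big\}.\tag{1}$$

Our contributions follow. All lower bounds are worst-case over kernels, for large $n$ and for $D$ at most a small power of $n$.

**(1) We find the optimal sensitivity, including its leading constant.**

- *A lower bound for all feature maps:* For a suitable kernel, every map whose bias is $o(\tau)$ has mean squared sensitivity at least $(2+(2-o(1))\tau)/m^2$. The map may be nonlinear, tailored to the kernel, and arbitrarily expensive to compute.
- *A matching construction:* A normalized random projection, followed by a deletion step, attains this value as $D\to\infty$ with $D=n^{o(1)}$. It meets the approximation bound of [1].

**(2) We derive consequences for DP-MERF and for dimension reduction.**

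- *Translation-invariant kernels:* The value $2/m$ is asymptotically optimal when $1\ll D\ll\log n$. For larger $D$, the excess of Fourier features over $\sqrt2/m$ is optimal up to a constant factor.
- *The cost of halving the noise:* Sensitivity $\sqrt2/m$ with small error $\alpha$ takes $\Theta(\alpha^{-2}\log n)$ features. Sensitivity $2/m$ takes $O(\alpha^{-2})$.
- *A stronger Johnson–Lindenstrauss lower bound:* Preserving all squared distances in expectation takes one dimension. Controlling the diameter as well takes as many dimensions, up to a constant, as preserving all distances simultaneously.

Sec. 2 fixes the setting. Sec. 3 states the main result and Sec. 4 extends it. Sec. 5 discusses earlier work, and the proofs are in the supplementary material.

## 2 Background

### 2.1 Maximum Mean Discrepancy

Let $\mathcal X$ be a domain of $n$ points. Call a positive semidefinite kernel $k$ on $\mathcal X$ *admissible* if $k(x,x)=1$ and $k(x,y)\ge0$ for all $x,y\in\mathcal X$. For distributions $P,Q$ on $\mathcal X$,

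$$\mathrm{MMD}^2(P,Q)=\sum_{x,y}(P-Q)(x)\,(P-Q)(y)\,k(x,y).$$

For point masses at $x$ and $y$, this equals $2-2k(x,y)\le2$.

### 2.2 Random feature mean embeddings

A *random feature map* is any random function $\phi:\mathcal X\to\mathbb R^D$. Its law may depend on $\mathcal X$ and $k$, but not on the data. Define

$$\mathrm{err}(\phi)=\sup_{P,Q}\mathbb E_\phi\Big|\,\|\mathbb E_P\phi-\mathbb E_Q\phi\|^2-\mathrm{MMD}^2(P,Q)\Big|,$$

$$\mathrm{bias}(\phi)=\max_{x,y}\Big|\,\mathbb E_\phi\|\phi(x)-\phi(y)\|^2-2+2k(x,y)\Big|.$$

Taking point masses shows that $\mathrm{bias}(\phi)\le\mathrm{err}(\phi)$.

For a translation-invariant kernel, random Fourier features [3] have zero bias and satisfy [4]

$$\mathrm{err}(\phi)\le8\sqrt{2\pi/D}.\tag{2}$$

This is the approximation term in Prop. 3.1 of [1].

### 2.3 Differential privacy

As in [1], neighbouring datasets have $m$ records and differ by one replacement. Once $\phi$ is drawn, the global sensitivity of its mean embedding is

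$$\Delta_\phi=\frac{\operatorname{diam}\phi}{m},\qquad \operatorname{diam}\phi=\max_{x,y}\|\phi(x)-\phi(y)\|.$$

The least variance of isotropic Gaussian noise that gives $(\epsilon,\delta)$-DP for this $\phi$ is $\sigma^2\Delta_\phi^2$, where $\sigma$ depends only on $(\epsilon,\delta)$ [5]. We bound $\mathbb E\Delta_\phi^2$ from below, so we also cover mechanisms that recalibrate the noise after each draw.

This calibration gives privacy conditionally on the features, so they may be published before the data are collected. Privacy that also averages over the draw of the map, as in [6], is a weaker requirement. Our lower bounds do not address it.

## 3 Optimal sensitivity for general kernels

### 3.1 Lower bound on the sensitivity

The main theorem needs only small bias. It assumes nothing about the variance of the approximation. See Supplementary Secs. A–D for the proof.

**Theorem 3.1.** *For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le D\le n^c$. There is an admissible kernel on $n$ points for which every random feature map into $\mathbb R^D$ with $\mathrm{bias}(\phi)\le c\tau$ satisfies*

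$$\mathbb E\Delta_\phi^2\ \ge\ \frac{2+2(1-\gamma)\tau}{m^2}.$$

**Remark 1.** The kernel comes from $n$ random, nearly orthogonal unit vectors. For exactly orthogonal vectors, hashing to coordinate vectors would give sensitivity $\sqrt2/m$. The proof exploits the small departures from orthogonality, in two steps.

First, reproducing the rare pairs with slightly positive correlation forces $\phi$ to be nearly linear. Second, for every linear map of rank at most $D$, we find a weighting of pairs under which the images have correlation about $-\tau$. This weighting is a good enough expander that a small nonlinear correction cannot undo the effect.

### 3.2 A matching feature map

Write $k(x,y)=\langle v_x,v_y\rangle$ with unit vectors $v_x\in\mathbb R^n$. For $D\ge2$, set

$$t_*=\sqrt{1-(nD)^{-2/(D-1)}}.$$

Construct $\phi$ as follows.

- **Step 1.** Draw a $D\times n$ matrix $\Gamma$ with independent $\mathcal N(0,1/D)$ entries.
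- **Step 2.** Set $\phi_0(x)=\Gamma v_x/\|\Gamma v_x\|$.
- **Step 3.** Set $\phi(x)=0$ if $\langle\phi_0(x),\phi_0(y)\rangle<-t_*$ for some $y\in\mathcal X$. Otherwise set $\phi(x)=\phi_0(x)$.

**Proposition 3.2.** *For every admissible kernel, this map satisfies (2), and $\Delta_\phi^2\le(2+2t_*)/m^2$ almost surely.*

See Supplementary Sec. E for the proof, and Sec. F for all corollaries.

Let $\Delta^*(n,D)$ be the infimum of the numbers $\Delta$ such that every admissible kernel on $n$ points has a random feature map into $\mathbb R^D$ satisfying (2) and $\Delta_\phi\le\Delta$ almost surely.

**Corollary 3.3.** *If $D\to\infty$ and $\log D=o(\log n)$, then*

$$\big(m\,\Delta^*(n,D)\big)^2=2+(2+o(1))\sqrt{1-n^{-2/D}}.$$

**Remark 2.** The optimal sensitivity falls from $2/m$ to $\sqrt2/m$ on the scale $D\asymp\log n$. For records with $d$ binary attributes, this is $D\asymp d$. Step 3 scans the whole domain, so the construction establishes tightness but is not practical for large domains.

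## 4 Extensions of the lower bound

### 4.1 Translation-invariant kernels

DP-MERF uses translation-invariant kernels. The same proof applies to this class, with a slightly smaller constant. The domain is one categorical attribute in one-hot encoding.

**Theorem 4.1.** *For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le D\le n^c$. There is a continuous translation-invariant kernel on $\mathbb R^n$, admissible on $\mathcal X=\{e_1,\dots,e_n\}$, for which every random feature map $\phi:\mathcal X\to\mathbb R^D$ with $\mathrm{bias}(\phi)\le c\tau$ satisfies*

$$\mathbb E\Delta_\phi^2\ \ge\ \frac{2+2(1-\gamma)\max\{2\tau/\pi,\ \tau^2\}}{m^2}.$$

**Remark 3.** Suppose $D\to\infty$ and $D=o(\log n)$. Then $\tau\to1$, and every map satisfying (2) for these kernels has $\mathbb E\Delta_\phi^2\ge(4-o(1))/m^2$. In this regime, no choice of features improves the constant 2 in [1] for all nonnegative translation-invariant kernels.

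For every admissible translation-invariant kernel, Fourier features satisfy

$$m^2\,\mathbb E\Delta_\phi^2\le2+2\min\{1,\sqrt{8\ln n/D}\}=2+O(\tau).\tag{3}$$

Their excess over 2 is therefore optimal up to a constant factor throughout the range of the theorem.

### 4.2 Embeddings with sensitivity $\sqrt2/m$

We can instead fix the sensitivity and ask what accuracy remains possible.

**Corollary 4.2.** *There are absolute constants $c,C,n_0>0$ such that the following holds for $n\ge n_0$ and $2\le D\le n^c$. Every admissible kernel has a map with $\Delta_\phi\le\sqrt2/m$ almost surely and $\mathrm{err}(\phi)\le C\tau$. For some admissible translation-invariant kernel, every map with this sensitivity has $\mathrm{err}(\phi)\ge c\tau$.*

### 4.3 Diameter-preserving dimension reduction

Theorem 3.1 also has a purely geometric form.

**Corollary 4.3.** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $n^{-c}\le\xi\le c$. There is an $n$-point Euclidean set $S$ for which any random map $\phi:S\to\mathbb R^D$ satisfying*

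$$\big|\mathbb E\|\phi(x)-\phi(y)\|^2-\|x-y\|^2\big|\le\xi\|x-y\|^2\quad(x,y\in S),$$

$$\mathbb E(\operatorname{diam}\phi)^2\le(1+\xi)(\operatorname{diam}S)^2$$

*has $D\ge c\,\xi^{-2}\ln n$.*

Without the diameter condition, one Gaussian projection satisfies the first requirement with $\xi=0$. For $D=o(\log n)$, Theorem 3.1 shows that an unbiased map may have to enlarge the diameter by a factor $\sqrt2-o(1)$ in root mean square. By Jung's theorem, $\sqrt2$ is also the worst-case cost of replacing a set by its enclosing ball.

## 5 Related work

**Differentially private mean embeddings.** Hall, Rinaldo and Wasserman [7] calibrate Gaussian process noise to the exact kernel sensitivity, giving an infinite-dimensional release. Successors of DP-MERF use Hermite [8] or normalized perceptual features [9], and again bound sensitivity through the feature norm. Chatalic et al. [10] compute the sensitivity of Fourier sketches and prove sharpness for nonresonant frequencies. That result concerns one family of maps, whereas ours covers all maps of a given dimension. Recent work gives faster Fourier features for private density estimation [11] and lower bounds on the MMD of private synthetic data [12]. These address running time and statistical error.

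**Nonnegative kernel approximations.** González et al. [2] and Kacham, Mirrokni and Zhong [13] tensor a feature map with itself to obtain nonnegative estimates of Gaussian and even polynomial kernels. After normalization, this gives sensitivity at most $\sqrt2/m$, with a feature count independent of $n$. The method needs the kernel to be the square of another kernel. Corollary 4.2 shows that no method has this guarantee for all nonnegative kernels.

**Lower bounds for dimension reduction.** Larsen and Nelson [14] proved the bound $\Omega(\xi^{-2}\log n)$ for arbitrary maps that preserve all distances simultaneously; see also Alon and Klartag [15]. Corollary 4.3 obtains this bound from a much weaker hypothesis, in a narrower range of $\xi$. In particular, a realization of our map may collapse many pairs. Gao et al. [16] identify a $\sqrt2$ threshold for Euclidean maximization problems under Gaussian projections. Our lower bounds allow nonlinear maps designed for the point set.

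**Sources of the techniques.** Discretizing a geometric graph on the sphere is familiar from the integrality gaps of Feige and Schechtman [17]. Liu et al. [18] prove expansion of random geometric graphs in logarithmic dimension. We need a related statement simultaneously over a net of subspaces, and use row and column sampling in the manner of Rudelson and Vershynin [19]. The expression $\tau$ and the deletion step come from random spherical coding [20]. The factor $2/\pi$ arises as in Nesterov's rounding argument [21].

## 6 Summary and Discussion

We determined the worst-case sensitivity of accurate $D$-dimensional mean embeddings for nonnegative kernels on $n$ points, when $1\ll D=n^{o(1)}$. In the worst case, DP-MERF's extra factor of two in noise variance is unavoidable until the number of features is comparable to $\log n$.

Two questions remain open here. For translation-invariant kernels, the excess parameter lies between $\max\{2\tau/\pi,\tau^2\}$ and $\tau$, and we have not determined its exact value. We also do not know whether the general optimum can be attained without scanning the domain.

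# Supplementary Material

## A Construction of the hard kernels

We prove Theorems 3.1 and 4.1 together. Fix $\theta\in(0,1/10]$, to be chosen in terms of $\gamma$, and let $c=\theta^2/600$. Throughout, $D\le n^c$ and $n$ is sufficiently large in terms of $\theta$. The constants $C$, $c_0$ and those in $O(\cdot)$ are absolute and may change between lines. Unmarked matrix norms are operator norms.

Set

$$\rho=\theta\tau,\qquad N=\Big\lfloor\frac{\ln n}{4\rho^2}\Big\rfloor,\qquad M=n^{1-\theta},\qquad\zeta=N^{-6}.$$

By (1),

$$\max\{D,\ln n\}\le N\le n^{\theta^2/500},\qquad N\rho^2\ge\tfrac15\ln n\ge1.\tag{4}$$

Let $G\sim\mathcal N(0,I_N)$, and let $\mu$ be the law of $V=F(G)$ in one of two models.

| Model | $F(g)$ | Target $\kappa$ |
|---|---|---|
| Sphere | $\sqrt N\,g/\lVert g\rVert$ | $\tau$ |
| Cube | coordinatewise sign of $g$ | $\max\{2\tau/\pi,\tau^2\}$ |

In both models $\mu$ is symmetric, $\|V\|^2=N$, $\mathbb EVV^\top=I$, and $\mathbb E[G\mid V]=aV$ for a scalar $a$. For the cube, $a^2=2/\pi$. For the sphere, $a^2=(\mathbb E\|G\|)^2/N\in[1-1/N,1]$, because $\operatorname{Var}\|G\|\le1$.

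Draw $V_1,\dots,V_n$ independently from $\mu$, and put $K_{ij}=\langle V_i,V_j\rangle/N$. With probability $1-o(1)$,

$$\min_{i,j}K_{ij}\ge-5\rho,\qquad\Big\|\frac1n\sum_iV_i\Big\|\le N^{-2},\qquad\Big\|\frac1n\sum_iV_iV_i^\top-I\Big\|\le N^{-2}.\tag{5}$$

The first claim follows from the spherical cap bound or Hoeffding's inequality, each of which gives $\Pr(K_{ij}<-5\rho)\le e^{-25N\rho^2/2}\le n^{-5/2}$. The other two follow from Chebyshev's inequality, since the mean squared Euclidean and Frobenius errors are at most $N^2/n$.

Secs. B–D prove the following statement.

**Proposition A.1.** *With probability $1-o(1)$, the sample satisfies (5) and has the following property. Every random $\phi:[n]\to\mathbb R^D$ with*

$$\big|\mathbb E\|\phi_i-\phi_j\|^2-2+2K_{ij}\big|\le\theta\rho\quad\text{for all }i,j\tag{6}$$

*satisfies $\mathbb E(\operatorname{diam}\phi)^2\ge2+2\kappa-C\sqrt\theta\,\tau$.*

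*Proof of Theorems 3.1 and 4.1.* Fix such a sample and define

$$k(i,j)=\frac{K_{ij}+5\rho}{1+5\rho}.$$

This kernel is admissible, and $2-2k=(2-2K)/(1+5\rho)$. If $\phi$ has bias at most $c\tau$ for $k$, then $\sqrt{1+5\rho}\,\phi$ satisfies (6). Hence

$$\mathbb E(\operatorname{diam}\phi)^2\ge2+2\kappa-C\sqrt\theta\,\tau-20\rho.$$

Since $\kappa\ge2\tau/\pi$, a small enough $\theta$ makes this at least $2+2(1-\gamma)\kappa$. The sphere model gives Theorem 3.1.

In the cube model, choose $\omega_l\in\{0,\pi\}^n$ with $\cos(\omega_{l,i})=V_{i,l}$, for $l\le N$. The translation-invariant kernel

$$\frac1{1+5\rho}\Big(5\rho+\frac1N\sum_{l=1}^N\cos\big(\omega_l^\top(x-y)\big)\Big)$$

equals $k(i,j)$ at $(e_i,e_j)$. This gives Theorem 4.1. ∎

## B Derivation of the couplings

A *coupling* will mean the law $\nu$ of an exchangeable pair $(U,V)$ with marginals $\mu$ and a density $W$ with respect to $\mu\otimes\mu$. We also regard $W$ as an integral operator on $L^2(\mu)$. Call the coupling *diffuse* if

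$$\nu(W>M)\le\zeta^2.$$

By (4), it suffices to show that $\nu(W>M)\le3n^{-\theta^2/40}$.

Suppose $(U,V)=(F(G),F(G'))$, where $(G,G')$ has density $\widetilde W$ relative to independent standard Gaussians. Then $W$ is a conditional expectation of $\widetilde W$ under the product law. Thus $\int W^p\le\int\widetilde W^p$ for $p\ge1$, and the operator $W$ is the compression of $\widetilde W$ to functions of $F(G)$.

### B.1 A coupling that detects linearity

**Lemma B.1.** *There is a diffuse coupling with $\|W-1-\rho\langle u,v\rangle\|_{\mathrm{op}}\le2\rho^2$.*

*Proof.* For the cube, take $W(u,v)=\prod_l(1+\rho u_lv_l)$. Its eigenvalue on Walsh functions of degree $j$ is $\rho^j$, which gives the operator bound. Also $\int W^2=(1+\rho^2)^N\le\sqrt n$.

For the sphere, apply $F$ to standard Gaussian vectors with cross-covariance $\rho I$. The Gaussian operator has eigenvalue $\rho^j$ on Hermite polynomials of degree $j$. It is therefore within $\rho^2$ of the operator with kernel $1+\rho\langle g,g'\rangle$, whose compression is $1+a^2\rho\langle u,v\rangle$. Replacing $a^2$ by 1 costs at most $\rho/N\le\rho^2$. Also $\int W^2\le(1-\rho^2)^{-N}\le\sqrt n$.

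In both cases, $\nu(W>M)\le M^{-1}\int W^2\le n^{\theta-1/2}$. ∎

### B.2 A coupling that reverses a subspace

**Lemma B.2.** *For every orthogonal projection $\Pi$ of rank $D$ in $\mathbb R^N$, there is a diffuse coupling with*

$$\|W-1\|_{\mathrm{op}}\le2\tau,\qquad\mathbb E_\nu UV^\top\preceq-(1-4\theta)\kappa\,\Pi.$$

*Proof.* Define $t\in(0,1)$ by

$$J:=-\frac D2\ln(1-t^2)=(1-3\theta)\ln n.$$

Concavity of $1-e^{-x}$ gives $(1-3\theta)\tau^2\le t^2\le\tau^2$.

**Case 1: the sphere, or the cube with $\tau\le2/\pi$.** Let $G,G'$ be standard Gaussian vectors with cross-covariance $t\Pi$. Take $(U,V)=(F(G),F(-G'))$. This pair is exchangeable, since $(-G',-G)$ has the law of $(G,G')$.

The operator of $(G,G')$ is diagonal in a Hermite basis adapted to $\Pi$. Its eigenvalues on nonconstant basis functions lie in $[0,t]$, so $\|W-1\|_{\mathrm{op}}\le t$. The eigenvalue equals $t$ on linear functions along the range of $\Pi$. Since $\mathbb E[G\langle z,F(G)\rangle]=az$,

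$$\mathbb E\langle z,F(G)\rangle\langle z,F(G')\rangle\ge a^2t\,\|\Pi z\|^2.$$

As $F$ is odd, $\mathbb EUV^\top\preceq-a^2t\Pi$. In this case $a^2t\ge(1-4\theta)\kappa$.

Under the joint Gaussian law, the log density has the form

$$\ln\widetilde W=J+\frac t2\sum_{l=1}^D(X_l^2-X_l'^2),$$

where the $X_l,X_l'$ are independent standard normals. They are the normalized sums and differences of the correlated coordinates. Convexity of $-\ln(1-x)$ gives

$$\mathbb E_\nu W^\theta\le e^{\theta J}(1-\theta^2t^2)^{-D/2}\le e^{(\theta+\theta^2)J}.$$

Markov's inequality now yields $\nu(W>M)\le n^{-\theta^2}$.

**Case 2: the cube with $\tau>2/\pi$.** Here $\kappa=\tau^2$, and $D\le5\ln n$ by (1). Draw $U\sim\mu$ and set

$$Y=t\Pi U+\sqrt{1-t^2}\,Z,$$

where $Z$ is an independent standard Gaussian in the range of $\Pi$. Let $U'$ be a conditionally independent copy of $U$ given $Y$, and put $V=-U'$.

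The law of $(U,U')$ is exchangeable and invariant under a joint sign change, so $(U,V)$ is exchangeable. Conditional expectation is a contraction, so $\|W-1\|_{\mathrm{op}}\le1\le2\tau$.

The vector $Y$ is isotropic in the range of $\Pi$, and $\mathbb EUY^\top=t\Pi$. Bessel's inequality gives

$$\mathbb E\langle z,U\rangle\langle z,U'\rangle=\mathbb E\big(\mathbb E[\langle z,U\rangle\mid Y]\big)^2\ge t^2\|\Pi z\|^2.$$

This proves the covariance bound.

It remains to check diffuseness. Let $p$ be the density of $Y$, and $p_0$ the standard Gaussian density on the range of $\Pi$. The density $L$ of $(U,Y)$ relative to the product of its marginals satisfies

$$\ln L=J+\tfrac12(\|Y\|^2-\|Z\|^2)+\ln\frac{p_0(Y)}{p(Y)}.$$

By Markov's inequality, the last term exceeds $\frac\theta2\ln n$ with probability at most $n^{-\theta/2}$.

For the middle term, note that $\mathbb Ee^{\langle h,Y\rangle}\le e^{\|h\|^2/2}$. Averaging over Gaussian $h$ in the range of $\Pi$ gives $\mathbb Ee^{b\|Y\|^2}\le(1-2b)^{-D/2}$. For $0<b\le1/4$, Cauchy–Schwarz then gives

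$$\mathbb Ee^{b(\|Y\|^2-\|Z\|^2)/2}\le(1-4b^2)^{-D/4}\le e^{2b^2D}.$$

With $b=\theta/20$, the middle term exceeds $\theta\ln n$ with probability at most $n^{-\theta^2/40}$. Outside these two events, $L\le n^{1-3\theta/2}$.

The random map $Y\mapsto V$ sends the product law of $U$ and $Y$ to $\mu\otimes\mu$. Under that law, $\{W>M\}$ has probability at most $1/M$. Therefore

$$\nu(W>M)\le n^{-\theta/2}+n^{-\theta^2/40}+n^{1-3\theta/2}/M\le3n^{-\theta^2/40}.\qquad∎$$

## C Transfer of a coupling to the sample

We use two published concentration bounds.

- **Rank-one sums [22].** Let $Y_1,\dots,Y_n$ be i.i.d. vectors with $\|Y_i\|^2\le B$ and $\|\mathbb EY_i\otimes Y_i\|\le v$. Then $\|\frac1n\sum_iY_i\otimes Y_i\|\le2v$, except with probability $4n^2e^{-c_0nv/B}$. The bound is independent of the ambient dimension, so it extends to separable Hilbert spaces by projection.
- **Bernstein's inequality for U-statistics [23].** Consider a U-statistic of order two in $n$ i.i.d. variables, whose kernel is bounded by $B$ and has variance at most $v$. It deviates from its mean by more than $z$ with probability at most $2\exp(-c_0nz^2/(v+Bz))$.

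**Lemma C.1.** *Let $\nu$ be a diffuse coupling, and let $q(u,v)=1+\lambda\langle u,v\rangle$ with $\lambda\in[0,1]$. Suppose $\|W-q\|_{\mathrm{op}}\le s$, where $1/N\le s\le2$. With probability at least $1-\exp(-n^{\theta/2})$, there is a symmetric matrix $w$, with nonnegative entries and row sums $r_i$, such that*

$$\frac1n\sum_i|r_i-1|\le C\zeta,\tag{7}$$

$$\Big\|\frac1n\sum_{i,j}w_{ij}V_iV_j^\top-\mathbb E_\nu UV^\top\Big\|\le CN\zeta,\tag{8}$$

$$\Big\|w-\frac1n\big(q(V_i,V_j)\big)_{i,j}\Big\|\le Cs.\tag{9}$$

*Proof.* **Truncation.** Let $\mathcal G$ be the set of $u$ with $\int W(u,v)\mathbf 1\{W(u,v)>M\}\,d\mu(v)\le\zeta$. Markov's inequality gives $\mu(\mathcal G^c)\le\zeta$. Put

$$W_0=W\,\mathbf 1\{W\le M\}\,\mathbf 1_{\mathcal G\times\mathcal G}.$$

Then $0\le W_0\le W$ and $\int(W-W_0)\le3\zeta$. Decompose $R=W_0-q$ as

$$R=\mathbf 1_{\mathcal G\times\mathcal G}(W-q)-\mathbf 1_{\mathcal G\times\mathcal G}W\mathbf 1\{W>M\}-(1-\mathbf 1_{\mathcal G\times\mathcal G})q.$$

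The first term has operator norm at most $s$. The second has norm at most $\zeta$, by Schur's test. The third has Hilbert–Schmidt norm at most $(1+N)\sqrt{2\zeta}$. Using also $W_0^2\le MW$ and $|q|\le1+N$, we obtain

$$\|R\|_{\mathrm{op}}\le2s,\qquad|R|\le3M,\qquad\int R(u,v)^2d\mu(v)\le3M\ \text{ for almost every }u.$$

Define $w_{ij}=W_0(V_i,V_j)/n$ for $i\ne j$, and $w_{ii}=0$.

**Proof of (7).** Given $V_i$, the variables $W_0(V_i,V_j)$ for $j\ne i$ are independent. They lie in $[0,M]$ and have variance at most $M$. Bernstein's inequality gives

$$|r_i-1|\le\zeta+\tfrac1n+h(V_i),\qquad h(u)=1-\int W_0(u,v)\,d\mu(v),$$

except with probability $2e^{-c_0n\zeta^2/M}$. The function $h$ lies in $[0,1]$ and has mean at most $3\zeta$. Its sample mean is at most $4\zeta$, except with probability $e^{-2n\zeta^2}$.

**Proof of (8).** Up to the factor $1-1/n$, each entry of the empirical matrix is a U-statistic. Its kernel is bounded by $MN$ and has second moment at most $MN^2$. The entry is therefore within $\zeta$ of its mean, except with probability $2e^{-c_0n\zeta^2/(MN^2)}$. Replacing $W_0$ by $W$ changes the mean matrix by at most $3N\zeta$ in norm.

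**Proof of (9).** First introduce an independent sample $U_1,\dots,U_n\sim\mu$. Apply the rank-one bound to the vectors $R(\cdot,V_j)\in L^2(\mu)$. Their second-moment operator is $R^2$, so

$$\Big\|\frac1n\sum_jR(\cdot,V_j)\otimes R(\cdot,V_j)\Big\|\le8s^2.$$

Set $y(u)=n^{-1/2}(R(u,V_j))_{j\le n}$. The matrix $\int y(u)y(u)^\top d\mu(u)$ is the corresponding Gram matrix, so it has the same norm.

For fixed $u$, the quantity $\|y(u)\|^2$ averages independent variables in $[0,9M^2]$ with mean at most $3M$. It exceeds $6M$ with probability at most $e^{-c_0n/M}$. We may thus assume that $\|y(U_i)\|^2\le6M$ for all $i$.

Conditionally on the $V_j$, apply the rank-one bound to $y(U_i)\mathbf 1\{\|y(U_i)\|^2\le6M\}$. It follows that

$$\big\|\big(R(U_i,V_j)/n\big)_{i,j}\big\|\le4s,$$

with total failure probability $p\le n^Ce^{-c_0ns^2/M}$.

Now let $\widehat R_{ij}=R(V_i,V_j)\mathbf 1\{i\ne j\}/n$. This matrix is four times the average, over all $S\subseteq[n]$, of its restrictions to $S\times S^c$. Each restriction has the law of a submatrix of the two-sample matrix above. Its norm exceeds $4s$ with probability at most $p$, and never exceeds $3M$.

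By Markov's inequality, the fraction of sets $S$ with norm above $4s$ is at most $s/M$, except with probability $pM/s$. Hence $\|\widehat R\|\le28s$. Restoring the diagonal of $q$ costs at most $(1+N)/n\le s$.

The failure probabilities sum to at most $n^C\exp(-c_0n^\theta/N^{14})$. By (4), this is at most $\exp(-n^{\theta/2})$. ∎

## D Derivation of the lower bound

We now prove Proposition A.1. Let $\mathcal P$ be a $\theta$-net, in operator norm, of the rank-$D$ orthogonal projections in $\mathbb R^N$. A volume argument gives $|\mathcal P|\le(3/\theta)^{N^2}$.

Apply Lemma C.1 to the coupling of Lemma B.1, with $\lambda=\rho$ and $s=2\rho^2$. Call the resulting matrix $w^0$. For each $\Pi\in\mathcal P$, apply it to the coupling of Lemma B.2, with $\lambda=0$ and $s=2\tau$. Call the result $w^\Pi$.

By (4) and a union bound, all these matrices exist and (5) holds with probability $1-o(1)$. Fix such a sample. From now on, expectations are over $\phi$ alone.

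For vector-valued functions on $[n]$, write

$$\langle f,g\rangle_n=\frac1n\sum_i\langle f_i,g_i\rangle,\qquad\bar f=\frac1n\sum_if_i,\qquad A_f=\frac1n\sum_if_iV_i^\top.$$

Let $\phi$ satisfy (6). Translate each realization so that $\bar\phi=0$. Then $\|\phi_i\|\le\operatorname{diam}\phi$ for all $i$. We may assume $\mathbb E(\operatorname{diam}\phi)^2\le4$, since otherwise the conclusion holds.

### D.1 Small bias forces near-linearity

**Lemma D.1.** *Put $A=A_\phi$ and $\ell_i=AV_i$. Then*

$$\mathbb E\|\phi\|_n^2=1+O(\theta\rho),\qquad\mathbb E\|A\|_F^2=1+O(\theta),\qquad\mathbb E\|\phi-\ell\|_n^2=O(\theta).$$

*Proof.* A centered Gram matrix equals $-\frac12$ times the doubly centered matrix of squared distances. By (6), $\mathbb E\langle\phi_i,\phi_j\rangle$ is therefore within $2\theta\rho$ of the corresponding entry of the centered version of $K$. By (5), centering changes each entry of $K$ by at most $3N^{-2}\le3\theta\rho$. Hence

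$$|\mathbb E\langle\phi_i,\phi_j\rangle-K_{ij}|\le5\theta\rho.\tag{10}$$

The diagonal entries give the first claim.

For every $f$, inequality (9) for $w^0$ gives

$$\big|\langle f,w^0f\rangle_n-\|\bar f\|^2-\rho\|A_f\|_F^2\big|\le C\rho^2\|f\|_n^2.\tag{11}$$

Take $f_i=V_i/\sqrt N$ in (11) and use (5). This yields

$$\frac1n\sum_{i,j}w^0_{ij}K_{ij}=\rho+O(\rho^2).$$

The weights $w^0_{ij}/n$ are nonnegative, and they sum to at most 2 by (7). Thus (10) implies

$$\mathbb E\langle\phi,w^0\phi\rangle_n=\rho+O(\theta\rho).$$

Applying (11) to $\phi$ and dividing by $\rho$ proves the second claim.

Finally, $\langle\phi,\ell\rangle_n=\|A\|_F^2$, and $\|\ell\|_n^2\le(1+N^{-2})\|A\|_F^2$ by (5). Therefore

$$\|\phi-\ell\|_n^2\le\|\phi\|_n^2-(1-N^{-2})\|A\|_F^2.$$

Taking expectations proves the third claim. ∎

### D.2 Near-linearity forces a large diameter

Fix a realization of $\phi$. The matrix $A$ has rank at most $D$, so its row space lies in the range of a rank-$D$ projection. Some $\Pi\in\mathcal P$ therefore satisfies

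$$\operatorname{tr}(A\Pi A^\top)\ge(1-\theta)\|A\|_F^2.$$

Write $w=w^\Pi$. Since $w$ is symmetric,

$$\frac1n\sum_{i,j}w_{ij}\|\phi_i-\phi_j\|^2=\frac2n\sum_ir_i\|\phi_i\|^2-2\langle\phi,w\phi\rangle_n.$$

Nonnegativity of $w$, inequality (7) and $\|\phi_i\|\le\operatorname{diam}\phi$ give

$$(1+C\zeta)(\operatorname{diam}\phi)^2\ge2\|\phi\|_n^2-2\langle\phi,w\phi\rangle_n.\tag{12}$$

Let $w'=w-\frac1n\mathbf 1\mathbf 1^\top$. By (9), $\|w'\|\le C\tau$. Since $\bar\phi=0$,

$$\langle\phi,w\phi\rangle_n=\langle\phi,w'\phi\rangle_n\le\langle\ell,w'\ell\rangle_n+C\tau\|\phi-\ell\|_n\big(\|\phi\|_n+\|\ell\|_n\big).\tag{13}$$

For the linear part, (8) and Lemma B.2 give

$$\langle\ell,w'\ell\rangle_n\le\langle\ell,w\ell\rangle_n\le\big(-(1-5\theta)\kappa+CN\zeta\big)\|A\|_F^2.\tag{14}$$

Substitute (13) and (14) into (12). The resulting inequality no longer involves $\Pi$, so we can take expectations.

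By Lemma D.1 and Cauchy–Schwarz, the last term of (13) has expectation $O(\sqrt\theta\,\tau)$. The other errors are $O(\theta\tau)$, since $N\zeta\le\rho$ and $\kappa\le\tau$. Hence

$$\mathbb E(\operatorname{diam}\phi)^2\ge2+2\kappa-C\sqrt\theta\,\tau.$$

This proves Proposition A.1. ∎

## E Derivation of the upper bound

We prove Proposition 3.2.

**Sensitivity.** Two retained feature vectors are unit vectors with inner product at least $-t_*$. A retained vector is at distance 1 from a deleted one. Hence $(\operatorname{diam}\phi)^2\le2+2t_*$.

**Probability of deletion.** Fix $x,y$, and write $g=\Gamma v_x$ and $h=\Gamma v_y$. In distribution,

$$h=k(x,y)\,g+\sqrt{1-k(x,y)^2}\,g',$$

where $g'$ is an independent copy of $g$. Adding a nonnegative multiple of $g$ cannot increase the angle to $g$. So for $u$ uniform on $S^{D-1}$,

$$\Pr\big(\langle\phi_0(x),\phi_0(y)\rangle<-t_*\big)\le\Pr(u_1<-t_*)\le(1-t_*^2)^{(D-1)/2}=\frac1{nD}.$$

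For the second inequality, $1-u_1^2$ has law $\mathrm{Beta}(\frac{D-1}2,\frac12)$. Rescaling the beta integral shows that its distribution function at $z$ is at most $z^{(D-1)/2}$. By a union bound over $y$, each $x$ is deleted with probability at most $1/D$.

**Approximation error.** The variables $\langle g,h\rangle$, $\|g\|^2$ and $\|h\|^2$ have means $k(x,y)$, 1 and 1. Each has variance at most $2/D$. Moreover,

$$\big|\langle\phi_0(x),\phi_0(y)\rangle-\langle g,h\rangle\big|\le\big|\|g\|\|h\|-1\big|\le\max\big\{|\|g\|^2-1|,\ |\|h\|^2-1|\big\}.$$

The maximum has expectation at most $2/\sqrt D$. Including deletions,

$$\mathbb E\big|\langle\phi(x),\phi(y)\rangle-k(x,y)\big|\le\frac{2+\sqrt2}{\sqrt D}+\frac2D\le\frac5{\sqrt D}.$$

Since $\|P-Q\|_1^2\le4$, we obtain $\mathrm{err}(\phi)\le20/\sqrt D\le8\sqrt{2\pi/D}$. ∎

## F Derivation of the corollaries

We use $1-e^{-bx}\le b(1-e^{-x})$ for $b\ge1$, which gives

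$$t_*^2\le\frac D{D-1}\Big(1+\frac{\ln D}{\ln n}\Big)\tau^2.\tag{15}$$

*Proof of Corollary 3.3.* The upper bound follows from Proposition 3.2 and (15). By (1), $D\tau^2\ge\min\{D/2,\ln n\}\to\infty$. Every map satisfying (2) therefore has bias $o(\tau)$. Apply Theorem 3.1 for each fixed $\gamma$, and then let $\gamma\to0$. ∎

*Proof of (3).* The Fourier estimate $\hat k(x,y)$ averages $D/2$ independent variables in $[-1,1]$ with mean $k(x,y)\ge0$. Hoeffding's lemma, applied to the maximum over $n^2$ pairs, gives $\mathbb E\max(k-\hat k)\le\sqrt{8\ln n/D}$. Now use $(\operatorname{diam}\phi)^2=2-2\min\hat k\le4$. ∎

*Proof of Corollary 4.2.* Divide the map of Proposition 3.2 by $\sqrt{1+t_*}$. Its diameter is then at most $\sqrt2$. Since $\mathrm{MMD}^2\le2$, its error is at most $20/\sqrt D+2t_*$. This is $O(\tau)$ by (1) and (15). The lower bound is Theorem 4.1 with $\gamma=1/2$. ∎

*Proof of Corollary 4.3.* Let $c_1<1$ be the constant of Theorem 3.1 for $\gamma=1/2$. Set $D_0=\lfloor c_1^2\xi^{-2}\ln n/9\rfloor$, and let $\tau_0$ be the corresponding value of $\tau$. For small enough $c$ and large $n$, we have $1\le D_0\le n^{c_1}$, and (1) gives $c_1\tau_0\ge3\xi$.

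Let $S$ be the set of exact feature vectors of the hard kernel for $(n,D_0)$. These are almost surely distinct in the sphere model, and $(\operatorname{diam}S)^2\le2$.

Suppose a map as in the corollary has $D\le D_0$, and regard it as a map into $\mathbb R^{D_0}$. Its bias is at most $2\xi\le c_1\tau_0$. Theorem 3.1 then gives

$$\mathbb E(\operatorname{diam}\phi)^2\ge2+\tau_0>2+2\xi,$$

which contradicts the diameter condition. Hence $D>D_0$. ∎
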